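# Robust Non-Existence of the Average Inter-Event Time in Linear Systems under Region-Based Self-Triggered Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does the long-run average inter-event time (IET) exist for typical parameters and typical initial states under region-based self-triggered control? We show that it need not. We construct an exponentially stable single-input linear loop of order 256, with finitely many polyhedral conic regions, in which the running average of the IETs has no limit on an open cone of initial states. The cone can be made to cover any prescribed fraction, less than one, of all directions. This behavior persists under every sufficiently small constant perturbation of the plant, the gain, the IETs and the region boundaries. Thus, in this order, neither eventual periodicity of the IETs nor the existence of their average is generic. The loop simulates itself on longer and longer time scales, and each scale cancels most of the parameter error left by the previous one.

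**Index Terms:** Self-triggered control, inter-event times, networked control systems, historic behavior.

## I. Introduction

The load that a self-triggered controller places on a network is usually summarized by its average IET. This presumes that the average exists. Finely tuned counterexamples would matter little, since a small change of parameters would be expected to remove them. We prove that the average can fail to exist throughout an open set of systems.

### A. Literature review

Region-based self-triggered control (RBSTC) was developed in [2], [3]. Convergence and near-periodicity of IETs in planar event-triggered systems are studied in [4], [5]. Rajan and Tallapragada [1] treat RBSTC in arbitrary dimension. They give conditions under which the IETs converge to a constant or to a given periodic sequence, and they leave the average and the periodicity of IETs under general rules for future work. Gleizer and Mazo [6], [7] estimate extremal limit averages by finite-state abstractions and study chaotic traffic. To our knowledge, none of these works decides whether the average generically exists.

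In dynamical systems, non-convergence of time averages is called historic behavior. Bowen's example, analyzed in [8], has it on an open set of initial states, but relies on saddle connections that a perturbation breaks. Takens [9] asked whether such behavior can be persistent. References [10], [11] obtain it on dense subsets of certain open families of smooth systems. We obtain it on a whole open subset of the class of RBSTC systems. We make no claim about general smooth perturbations.

Several ideas in the proof come from other subjects. Stacks are stored in the digits of a state as in [12]. Error correction by self-simulation is due to Gács [13]; see also [14]. Cancelling an unknown constant error by repeating it in different frames, and iterating this procedure, is the principle of dynamical decoupling in quantum control [15], [16]. We also use the description of deformations by cocycles [17] and a standard controllability argument [18].

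### B. Contributions

Our main result is Theorem 10. It gives an open set of stable RBSTC systems of order 256 in which, for most initial directions, the average IET does not exist. In particular, these IETs converge neither to a constant nor to a periodic sequence. The perturbations need not preserve any symmetry, invariant subspace or relation among eigenvalues.

We start from an observation in [1]: a finite sequence of IETs has its own transition matrix and its own region, so it can be treated as a single event. Grouping events in this way is a map from region-based systems to region-based systems. We design a system for which this map has an attracting manifold of fixed points. The main difficulty is that a region-based rule has no memory. The error-cancelling sequence must be selected by the state, and the state is moved by the very matrices whose errors are being cancelled.

The result is an existence theorem. The number of regions is very large, the plant is open-loop stable, and the regions are designed directly rather than derived from a relative threshold rule.

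### C. Notation

From Section III on, $n=256$ and $\mathbb R^n=(\mathbb R^2)^{\otimes 8}$. The distance $d$ between two lines through the origin is the least distance between their unit vectors. For an invertible matrix $M$ and unit vectors $x,y$,

$$d(Mx,My)\le 2\,\frac{\|M\|}{\|My\|}\,d(x,y).\tag{1}$$

Matrices acting on lines are taken up to nonzero scalars. We write $\mathfrak g$ for the traceless $n\times n$ matrices with the Frobenius inner product, and $\operatorname{Ad}(M)X=MXM^{-1}$. We have $\mathfrak g=\bigoplus_I\mathfrak g_I$ over the nonempty sets $I\subseteq\{0,\dots,7\}$. Here $\mathfrak g_I$ has traceless factors in the positions in $I$ and identity factors elsewhere.

## II. Problem Setup

### A. System Dynamics

Consider

$$\dot x=Ax+Bu,\qquad u(t)=Kx(t_k),\quad t\in[t_k,t_{k+1}),$$

with $t_0=0$. Then $x(t_{k+1})=G(t_{k+1}-t_k)x(t_k)$, where

$$G(\tau)=\exp(A\tau)+\int_0^\tau \exp(As)BK\,ds .$$

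### B. Region-Based Self-Triggering Rule

The nonzero states are partitioned into cones $R_1,\dots,R_r$, which carry distinct times $\tau_1,\dots,\tau_r>0$. The rule is

$$t_{k+1}-t_k=\tau_i\quad\text{if }x(t_k)\in R_i .$$

We call it *polyhedral* if each region is a finite union of cones defined by finitely many linear inequalities.

**Definition 1** *(Perturbation).* A $\delta$-perturbation of this system is an RBSTC system with the same dimensions and number of regions such that:

- its $A$, $B$, $K$ and $\tau_i$ are within $\delta$ of the original ones;
- its $i$th region contains every unit vector whose $\delta$-ball lies in $R_i$.

### C. Objective

The average IET of a trajectory is $\lim_{k\to\infty}t_k/k$. We ask whether every system has arbitrarily small perturbations for which this limit exists for almost every initial state.

## III. Analysis of Evolution of Inter-Event Times

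In Sections III-A to III-D, we work with a finite family of matrices of our choice. In Section III-E, we realize them as products of the matrices $G(\tau)$ of one plant.

### A. A machine with eight stacks

Let $F$ be the free group on the following distinct *symbols*:

- the symbols $p,e,f,\alpha_0,\dots,\alpha_7,c_1,c_2,d_0,d_1$ and two bits $\mathtt 0,\mathtt 1$;
- eleven *clock symbols*;
- the *work symbols* $q$ and $z_i$, for $z\in Z$ and $0\le i\le7$.

Here $Z$ is a set with $2^8P$ elements, and $P>3^{16}$ is a prime. We identify $z\in Z$ with $(z_0,\dots,z_7)\in F^8$. A *generator* is a symbol or its inverse, and $W$ is the subgroup generated by the work symbols.

We view a reduced word as a stack with its top on the left. To *push* $g$ is to multiply on the left by $g$. To *pop* $g$ is to multiply on the left by $g^{-1}$.

**Lemma 2** *(Matrices for the symbols).* There is a homomorphism $\rho:F\to GL_2(\mathbb R)$ with the following properties.

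(a) There are disjoint closed arcs $I_g$ in the projective line, one for each generator, such that $\rho(g)$ contracts the complement of $I_{g^{-1}}$ into the interior of $I_g$. Hence infinite reduced words $y$ code distinct lines $\xi(y)$, with $\xi(gy)=\rho(g)\xi(y)$. The set of these lines has upper box dimension less than $1/16$.

(b) $\rho(q)=\operatorname{diag}(1,s)$ with $s$ transcendental.

(c) $\sum_{z\in Z}\operatorname{Ad}\big(\rho(z_0)\otimes\dots\otimes\rho(z_7)\big)^{-1}=0$ on $\mathfrak g$.

(d) There is $\kappa>0$ such that $\|\rho(u)\xi(y)\|\ge\kappa\|\rho(u)\|$ whenever at most one generator of $u$ cancels in $uy$.

For homomorphisms near $\rho$, the coding varies continuously, uniformly in $y$, and (d) holds with a common constant.

*Proof.* Let $O(\phi)$ denote rotation by $\phi$. Index $Z$ by $(m,\epsilon)\in\mathbb Z_P\times\{0,1\}^8$, and set

$$\rho(z_i)^{-1}=O(\phi_i)\operatorname{diag}(1,1/s)\,O(\psi_i)\operatorname{diag}(1,-1)^{\epsilon_i}.$$

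Here $\phi_i=\pi3^im/P$ and $\psi_i=\pi3^{8+i}m/P$, each plus an offset that depends only on $(i,\epsilon)$.

In each of the sixteen angles, the summand in (c) has only the frequencies $0,\pm2$. No nonzero combination of $1,3,\dots,3^{15}$ with coefficients $0,\pm1$ is divisible by $P$. Averaging over $m$ therefore equals averaging over all sixteen angles independently. Averaging also over $\epsilon$ produces, as a right factor, the average of $\operatorname{Ad}$ over $O(2)^8$. This average is zero, because $O(2)$ fixes no nonzero traceless $2\times2$ matrix. So (c) holds for every $s$.

Represent the remaining symbols by rotated copies of $\operatorname{diag}(1,s)$. Choose the rotations and offsets so that the attracting directions of all generators, in the limit $s\to0$, are distinct. Take small disjoint arcs about them. The contraction factors are $O(s)$, so (a) and (b) hold for small transcendental $s$.

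For (d), suppose first that $u\ne1$ and nothing cancels. Then $\rho(u)$ maps an arc of fixed radius about $\xi(y)$ into a single $I_g$. If $\|\rho(u)\xi(y)\|/\|\rho(u)\|$ were very small, the singular value decomposition would show that the image of this arc is almost the whole projective line. This is impossible. One cancellation changes the constant by a bounded factor. The same arcs and estimates serve for nearby homomorphisms. ∎

Let $\Gamma=F^8\rtimes\mathbb Z_8$, where the generator $T$ of $\mathbb Z_8$ shifts position $i$ to position $i-1$. This group acts on 8-tuples $y$ of infinite reduced words. It acts on $\mathbb R^n$ through tensor products of $\rho$ and the cyclic shift of factors. We denote this representation by $\rho$ too, and write $\operatorname{Ad}(\gamma)$ for $\operatorname{Ad}(\rho(\gamma))$. The map $\xi(y)=\bigotimes_i\xi(y_i)$ intertwines the two actions.

A *move* is an element $a=T(h_0,\dots,h_7)$ of one of two kinds.

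- In the four *special* moves, all eight $h_i$ equal $c_1$, $c_2$, $d_0^{-1}$ or $d_1^{-1}$, respectively. We call the first two $b_1,b_2$ and the last two *erasers*.
- In a *basic* move, $h_0=1$, each other $h_i$ is a generator or $1$, and $(h_1,\dots,h_7)$ is not that of a special move.

Thus a move is determined by $(h_1,\dots,h_7)$. We call $T$ the *idle* move and denote the set of moves by $\mathcal A$. A *program* is a finite sequence of moves, listed in order of execution. Its *value* is their product in $\Gamma$, with the first move on the right.

For a tuple $g=(g_a)_{a\in\mathcal A}$ in $PGL_n(\mathbb R)$, let $g_U$ be the product along the program $U$. The nominal tuple is $\bar g_a=\rho(a)$. A tuple is *exact* if $g_a=C\rho'(a)C^{-1}$, where $C$ is near the identity and $\rho'$ is built in the same way from a homomorphism of $F$ near $\rho$. For an exact tuple, $g_U$ depends only on the value of $U$.

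Write nearby tuples as $g_a=\bar g_a\exp(\Delta_a)$, with $\Delta\in\mathfrak g^{\mathcal A}$. If $U=a_1\cdots a_m$ and $U_j$ is the value of its first $j$ moves, then the derivative of $\bar g_U^{-1}g_U$ at $\Delta=0$ is

$$\partial U(\Delta)=\sum_{j=1}^m\operatorname{Ad}(U_{j-1})^{-1}\Delta_{a_j}.\tag{2}$$

Let $[g]_i$ be the basic move with the generator $g$ in position $i$ and $1$ elsewhere. A *relation* is one of the following pairs of programs, which have equal values.

1. $(a,T)$ and $(a',[h_i]_{i-1})$. Here $a$ is basic, $i\ge2$, $h_i\neq1$, and $a'$ is $a$ with $h_i$ replaced by $1$.
2. $([g]_1,T,T)$ and $(T,T,[g]_7)$.
3. $([g]_2,[g^{-1}]_1)$ and $(T,T)$.
4. $(a,T)$ and $(a',a'')$. Here $a$ is special with entries $g$, the move $a'$ has $g$ in positions $1,\dots,6$ only, and $a''$ has $g$ in positions $6,7$ only.

For the $l$th relation $(U,U')$, put $L_l=\partial U-\partial U'$.

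Let $\mathbb A$ be the real span of the operators $\operatorname{Ad}(\gamma)$, $\gamma\in W^8\rtimes\mathbb Z_8$. The non-abelian free group $\rho(W)$ is Zariski dense in $PGL_2$. So $\mathbb A$ is also the span of all $\operatorname{Ad}(T^jM_0\otimes\dots\otimes M_7)$ with invertible $M_i$. In particular, $\mathbb A$ is an algebra that contains $\operatorname{Ad}(\Gamma)$ and is closed under transposition.

**Lemma 3** *(Relations detect all inexact perturbations).* The common kernel $E_0$ of the $L_l$ is the space of tangent vectors at $\bar g$ to the parametrized family of exact tuples. There is a linear projection $\Pi$ onto $E_0$ such that, for each $a$,

$$\Delta_a-(\Pi\Delta)_a=\sum_lX_{a,l}L_l(\Delta),\qquad X_{a,l}\in\mathbb A.$$

The relation containing $b_\nu$ is needed in this sum only when $a=b_\nu$.

*Proof.* Tangent vectors to exact tuples clearly lie in $E_0$. We prove the converse.

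Relations 1 and 2 say that conjugation by $T$ cyclically permutes eight copies of the generators. Relation 1 also expresses each basic move through its entries. It shows that the copies in positions $2,\dots,7$ commute, and hence, by conjugation, that any two distinct copies commute. Relation 3 identifies inverses, and relation 4 defines the special moves. So an element of $E_0$ is a first-order deformation of the representation of $F^8\rtimes\mathbb Z$. Equivalently, it is a $\mathfrak g$-valued cocycle, $c(\gamma\gamma')=c(\gamma)+\gamma\,c(\gamma')$.

Consider its component $c_I$ on $F^8$, and fix $j\in I$. If $\gamma'$ lies in the $j$th factor and $\gamma$ in the product of the others, then

$$(1-\gamma')c_I(\gamma)=(1-\gamma)c_I(\gamma').$$

Average over $\gamma'=z_j^{-1}$, $z\in Z$. By Lemma 2(c), restricted to $\mathfrak g_{\{j\}}$, we get $c_I(\gamma)=(1-\gamma)X$ for a fixed $X$. After an infinitesimal conjugation, $c_I$ therefore vanishes on all factors but the $j$th. If $I$ has a second element, the same identity for that element shows that $c_I=0$. Thus each factor of $F^8$ is deformed within its own tensor factor.

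The conjugation relations for $T$ now show that the components of $c(T)$ with $|I|\ge2$ are fixed by $F^8$, so they vanish. Conjugating by a tensor product, we may take $c(T)\in\mathfrak g_{\{0\}}$. Since $T^8$ is central, $c(T)=0$. All eight factors then carry the same deformation, as required.

Let $L$ be the matrix, with entries in $\mathbb A$, formed by relations 1–3. On the basic coordinates, let $\Pi$ be the orthogonal projection onto $\ker L$. The complementary projection is a polynomial in $L^{\mathsf T}L$ without constant term, so it has the stated form. Define the special coordinates of $\Pi\Delta$ by requiring relation 4 to hold. ∎

**Lemma 4** *(Integer coefficients suffice).* The integer span $\mathbb B$ of the operators $\operatorname{Ad}(\gamma)$, $\gamma\in W^8\rtimes\mathbb Z_8$, is dense in $\mathbb A$.

*Proof.* The largest linear subspace $\mathbb I$ in the closure of the ring $\mathbb B$ is an ideal of $\mathbb A$. The image of $\mathbb B$ in $\mathbb A/\mathbb I$ is a lattice. Left multiplication by $\operatorname{Ad}(q,\dots,q)$ preserves this lattice, so its eigenvalues on the quotient are algebraic. As a left $W^8$-module, a nonzero quotient would contain one of the irreducible modules $\mathfrak g_I$. There this operator has the transcendental eigenvalue $s^{|I|}$. Hence $\mathbb I=\mathbb A$. ∎

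### B. Programs that a rule without memory can execute

An infinite reduced word is *valid* if it does not contain $p^{-1}p^{-1}$. If it contains $pp$, its *label* is the part before the first $pp$. A *table* assigns a move to each of finitely many labels, and assigns the idle move to the empty label.

Given a table, let $V_a$ be the set of tuples $y$ such that all entries of $y$ and $ay$ are valid and the table assigns $a$ to the label of $y_0$. We say that $y$ *follows* $U=a_1\cdots a_m$ if $U_{j-1}y\in V_{a_j}$ for all $j$.

To describe programs, we follow the eight stacks, called *registers*, as they rotate through the positions. At time $j$, register $j \bmod 8$ is in position $0$ and is *visible*. The others are *hidden*. We call $j\bmod 8$ the *phase*.

Register $i$ will hold a known finite word, its *context*, on top of an unknown word $y_i$. Together with the phase, the contexts form an element $T^j(u_0,\dots,u_7)$ of $\Gamma$.

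A finite reduced word is *proper* if it contains no $p^{-1}p^{-1}$, and either ends in $p^3$ or is a nonnegative power of $p$. If $u$ is proper and $y$ is valid, then $uy$ is valid and at most one generator of $u$ cancels. Also, $p^3y$ has the empty label.

All words $\ell$ used as labels below contain neither $pp$ nor $p^{-1}p^{-1}$, and do not end in $p^{\pm1}$. So $\ell p^3y$ has label $\ell$ for every valid $y$.

**Lemma 5** *(Transfer).* Let $(t,\bar t)$ and $(t',\bar t')$ be pairs of distinct clock symbols. Let $\ell_i$ and $\ell_i'$ be nonempty labels that do not begin with a symbol of the first and the second pair, respectively, or with its inverse. Let $h_i,h_i'\in F$. Between any two phases, there is a program of basic moves that changes the contexts $\ell_ip^3h_i$ to $\ell_i'p^3h_i'$ and has the following properties.

(a) At the first move, the visible register shows its $\ell_i$. At the last move, the visible register shows its $\ell_i'$. Every other nonempty label shown by register $i$ is one of

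$$t^j\ell_i,\quad \bar t\,t^j\ell_i,\quad t'^j\ell_i',\quad \bar t'\,t'^j\ell_i'\qquad (j\ge1),$$

and each entry of this list is used at most once.

(b) The program depends only on the phases, the clock symbols and the quotients $(\ell_i'p^3h_i')(\ell_ip^3h_i)^{-1}$.

Here we assume that $hy_i$ is valid for every $h$ on the shortest path from $h_i$ to $h_i'$. Every context that occurs is a proper word followed by such an $h$.

*Proof.* Apart from the first and last move, divide the visits of each register into a waiting period, a travelling period and a second waiting period. Separate the eight travelling periods from each other, and from both ends, by at least three rounds of eight moves.

In a first waiting period of $m$ visits, the register shows

$$t\ell_i,\ t^2\ell_i,\ \dots,\ t^{\lceil m/2\rceil}\ell_i,\ \bar t\,t^{\lfloor m/2\rfloor}\ell_i,\ \dots,\ \bar t\,t\ell_i .$$

In the second, it shows the corresponding primed labels in reverse order. While it travels, its visible contexts are $p^3u$, where $u$ runs along the shortest path of pushes and pops from $\bar t\,t\ell_ip^3h_i$ to $\bar t'\,t'\ell_i'p^3h_i'$. These contexts have the empty label, and we make the idle move at those times.

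One travelling step pops $p^3$, applies one generator and pushes $p^3$. It uses the seven moves between two visits, none of which is forced to be idle. Every other change between visits needs at most three generators, and at least six moves are available.

The first push of $t$ is made at the first move at which the register is hidden. The last pop of $t'$ is made at the last such move. The schedule depends only on the phases and the shortest paths, which gives (b). The form of the contexts follows because a shortest path in a free group first removes generators and then adds them. ∎

Put

$$S=(1,\ e^2\alpha_1p^3,\ \dots,\ e^2\alpha_7p^3)\in F^8 .$$

We shall simulate a move $a$ on $y$ by a program $\sigma(a)$ on $Sy$. We also need one further program $w$. To each of these programs and each register $i$, assign a bit string $\beta_i$. Choose all these strings distinct and of equal length.

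A *stop* consists of:

- a phase;
- an *address* $x\in W^8$;
- a *window*, which is a single move or one side of a relation;
- four clock symbols not occurring in the window, two for arrival and two for departure.

A program *makes the stop* by executing the window from the given phase, with the registers holding the labels $e^2x_i\beta_i$. A window involves at most seven symbols, so the clock symbols can be chosen. Throughout a window, each register differs from its initial content by at most one generator.

Using the strings $\beta_i$ of $w$, let $Q=(e^2\beta_ip^3)_i$ and $y^*=(Q_iQ_iQ_i\cdots)_i$. Then $Qy^*=y^*$.

**Lemma 6** *(Self-simulation).* For each $a\in\mathcal A$, let a nonempty finite list of stops be given, whose addresses are pairwise distinct in every coordinate. Let $N\ge1$. There are a table and programs $\sigma(a)$ and $w$ with the following properties.

(a) For $a=T(h_0,\dots,h_7)$, the value of $\sigma(a)$ is $SaS^{-1}$. If $y\in V_a$, then $Sy$ follows $\sigma(a)$. Each context of register $i$ has the form $u$ or $uh_i$ with $u$ proper.

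(b) The program $\sigma(a)$ makes the given stops in order, joined by transfers. Its parts before the first stop and after the last stop do not depend on the other stops. The moves $b_1,b_2$ occur only as its first move, which is $a$, or in its windows. It does not depend on $N$.

(c) The program $w$ has value $SQ^N$ and contains both $b_1$ and $b_2$. The tuple $y^*$ follows $w$.

*Proof.* We describe an opening, a middle part and a closing. Then we check that one table produces all of them.

*Opening.* Start from the context $S$. The visible register is $y_0$ itself, so the first move is $a$. Register $i\ge1$ now has the label $h_ie^2\alpha_i$.

At each time $i=1,\dots,7$, push $e$ on the six hidden registers among $1,\dots,7$. During the same seven moves, push the word $e^3\alpha_0p^3$ on register $0$.

Fix a binary code, of length $L$, for the generators and $1$. For $m=1,\dots,L$ and $i=0,\dots,7$, at time $8m+i$ push the $m$th bit of the code of $h_i$ on all hidden registers. For $i=0$, push $\mathtt 0$ instead.

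The label shown at time $8m+i\ge1$ is $e^{i-1}h_ie^2\alpha_i$ if $m=0$. If $m\ge1$, it consists of $7(m-1)+i$ bits followed by $e^6h_ie^2\alpha_i$, or by $e^3\alpha_0$ when $i=0$. Its last symbol determines $i$, and its length then determines $m$. For $i\ge1$, what lies beneath the bits determines $h_i$. So the label determines the prescribed move. At the end of the opening, the label of every register determines $(h_1,\dots,h_7)$, and hence $a$.

*Middle part.* Use Lemma 5 to reach each stop in turn. Register $0$ keeps $h_0$ at the bottom of its context. After the last stop, use one more transfer to reach the start of the closing. In this transfer, insert $h_i$ at the bottom of the context of each register $i\ge1$.

*Closing.* Here we number the registers by their positions at the end of the program. Give each program its own positive word $D$ in $d_0,d_1$, all of the same length. The closing starts with the label $D$ on register $0$ and $Df^6e^2\alpha_i$ on register $i\ge1$.

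First remove $D$ from all registers by erasers. Choose the phase so that register $1$ is then visible. At each of the next seven moves, pop $f$ from the six hidden registers among $1,\dots,7$. At the first three of them, also pop $p$ from register $0$.

Choose the length of the last transfer so that the total length is $1$ modulo $8$. The final context is then $Sa$.

*The program $w$.* It starts from the context $Q$ over $y^*$, which we regard as a stop with trivial address and idle window. It makes two more stops, at new addresses, with windows $b_1$ and $b_2$. It then transfers to the closing, inserting $Q_i^{N+1}$ at the bottom of each context. Its length is $0$ modulo $8$. Its final context is $SQ^{N+1}$, so its value is $SQ^N$.

*The table.* We must check that equal labels always call for equal moves. The empty label always calls for the idle move. The other labels are of three kinds.

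First, consider a label that ends in a string $\beta_i$. This string identifies the program and the register. The work symbols after the last $e$ identify the stop. At that stop, the arrival and departure labels begin with different clock symbols, and each is shown at most once. From the move before the window to the move after it, at most five registers are visible, all different. Their labels do not begin with those clock symbols. So each label of this kind is shown only once.

Second, consider the labels of the opening, and those built on its final labels in the following transfer. We have checked the former. The latter identify $a$ and the register, and each is shown once.

Third, consider the labels of the closing, and those built on its initial labels in the preceding transfer. The latter identify the program, through $D$, and the register, and each is shown once. The last move of the transfer and the first eraser see different registers. During erasing, the top symbol determines the move. The last seven labels, $f^{7-i}e^2\alpha_i$, call for the same moves in all programs.

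The displayed forms show that labels of different kinds are different. So the table is well defined. All contexts have the form stated in (a), and those of $w$ are proper. Hence all stacks are valid and show the labels described above. Finally, apart from its first move, the opening uses only basic moves, and the closing uses only erasers and basic moves. ∎

### C. Cancellation of parameter errors

Fix a program of basic moves with value $S$, and write $g_S$ for the product along it. Define

$$\mathcal R(g)_a=g_S^{-1}\,g_{\sigma(a)}\,g_S .\tag{3}$$

By Lemma 6(a), every exact tuple is a fixed point of $\mathcal R$. We call all moves other than $b_1,b_2$ *ordinary*.

**Proposition 7** *(Choice of the stops).* For every $\theta>0$, the stops can be chosen so that the following hold.

(a) $\|D\mathcal R(\bar g)-\Pi\|<\theta$.

(b) If $a$ is ordinary, then $\sigma(a)$ contains only ordinary moves.

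(c) For $\nu=1,2$, the program $\sigma(b_\nu)$ consists of ordinary moves and exactly $\lambda$ copies of $b_\nu$. The number $\lambda$ is the same for both, and exceeds the length of $\sigma(a)$ for every ordinary $a$.

*Proof.* Fix $a$. Take an *inner list* of stops, with addresses $\gamma^{1},\dots,\gamma^{J}\in W^8$. We require that, in each coordinate, these are distinct reduced words ending in $q$. The first and last stops of this list are fixed once and for all.

Let $\sigma(a)$ run through one copy of the inner list for each $z\in Z$, with addresses $\gamma^jz$. All these addresses are distinct in each coordinate, so Lemma 6 applies.

*The inner list has no first-order effect.* By Lemma 5(b), the same program is executed in each copy. Its contexts in copy $z$ have the form $\gamma zH$. Here $H\in F^8$ is fixed and $\gamma\in\Gamma$ does not depend on $z$. By (2) and Lemma 2(c), the total contribution of the copies to $D\mathcal R(\bar g)_a$ is zero. Hence $\Phi=D\mathcal R(\bar g)_a$ does not depend on the interior of the inner list.

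*The required correction.* The form $\Phi$ has coefficients in $\mathbb A$, and involves only $\Delta_a$ and the coordinates of ordinary moves. Since $\mathcal R$ fixes exact tuples, $\Phi(\Pi\Delta)=(\Pi\Delta)_a$. Lemma 3 gives

$$(\Pi\Delta)_a-\Phi(\Delta)=\sum_lX_lL_l(\Delta),\qquad X_l\in\mathbb A.\tag{4}$$

The relation containing $b_\nu$ appears here only if $a=b_\nu$.

*The available corrections.* Fix $z^*\in Z$. Insert into the inner list a stop with phase $j$ and address $\gamma$, whose window is one side of the $l$th relation. In the copy $z^*$ only, use the other side. The two sides have equal values, so no transfer changes. The derivative changes by

$$\pm\operatorname{Ad}(z^*H)^{-1}\operatorname{Ad}(T^j\gamma)^{-1}\operatorname{Ad}(e^2,\dots,e^2)^{-1}L_l ,\tag{5}$$

with the sign at our disposal. The effects of several such stops add.

By Lemma 4, a finite sum of terms (5), with unrestricted $\gamma\in W^8$, approximates the right side of (4) as closely as we wish. Since $|Z|\,\mathbb B$ is also dense, we may assume that each term is repeated a multiple of $|Z|$ times.

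We must still make the addresses admissible. Let $\mathbf q=(q,\dots,q)$. For every $m$, Lemma 2(c) gives

$$\operatorname{Ad}(T^j\gamma)^{-1}=-\sum_{z\ne z^*}\operatorname{Ad}\big(T^j\gamma\,\mathbf q^{-m}(z^*)^{-1}z\,\mathbf q^m\big)^{-1}.$$

For large $m$, the addresses on the right end in $q$ and are distinct in each coordinate. Their lengths are $2m+O(1)$. Apply this identity to the terms one at a time, with rapidly increasing $m$. This makes all addresses admissible without changing the sum, which proves (a) and (b).

The number of copies of $b_\nu$ in $\sigma(b_\nu)$ is now $1$ modulo $|Z|$. A further inner stop, with window $b_\nu$ in every copy, adds $|Z|$ to this number and leaves the derivative unchanged. So the two counts can be made equal and as large as we wish. ∎

### D. Persistence of a sequence without an average

Let $Y_a$ be the set of lines $\xi(y)$ such that the table assigns $a$ to the label of $y_0$. These sets are compact and pairwise disjoint. Extend $\sigma$ to programs by concatenation.

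**Proposition 8** *(Persistent sequence of moves).* The stops and $N$ can be chosen so that Proposition 7(b),(c) and the following hold. Given neighborhoods $\mathcal O_a$ of the sets $Y_a$, there is $\varepsilon_0>0$ with this property. Let $g$ be any tuple within $\varepsilon_0$ of $\bar g$, and let $x$ be any line within $\varepsilon_0$ of $\xi(y^*)$. Apply to $x$ the matrices of $g$ in the order

$$w\ \ \sigma(w)\ \ \sigma^2(w)\ \ \sigma^3(w)\ \cdots.\tag{6}$$

Then the current line lies in $\mathcal O_a$ whenever the next move is $a$.

*Proof.* *Choice of constants.* Consider an exact tuple $g'$ near $\bar g$, with coding $\xi'$ (including the conjugation). Let $U$ be a prefix of $\sigma(a)$ and let $y\in V_a$. By Lemma 6(a), Lemma 2(d) in each tensor factor, and (1), every line $x$ satisfies

$$d\big(g'_Ug'_Sx,\ \xi'(USy)\big)\le\Lambda\,d\big(x,\xi'(y)\big).\tag{7}$$

The constant $\Lambda\ge1$ does not depend on the stops. We may therefore apply Proposition 7 with $\theta=1/(2\Lambda)$.

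The line $\xi(y^*)$ belongs to a simple dominant eigenvalue of $\rho(Q)$. Choose $N$ so that $Q^N$ contracts a fixed neighborhood of this line by the factor $\theta/2$, for all nearby exact tuples.

Below, $\varepsilon$ bounds the initial errors in $g$ and $x$. The constants $C$ may depend on the programs, but not on $m$, $j$ or $\varepsilon$.

*Convergence of the matrices.* By Lemma 3, there is a smooth family $\Psi(u)$ of exact tuples, defined for small $u\in E_0$, whose derivative at $0$ is the inclusion of $E_0$. Then $(u,v)\mapsto(\Psi(u)_a\exp v_a)_a$, with $v\in\ker\Pi$, is a chart at $\bar g$. In this chart, $\mathcal R(u,0)=(u,0)$. Proposition 7(a) and the mean value theorem give

$$\|\mathcal R(u,v)-(u,0)\|\le\theta\|v\|$$

near the origin. So $g^m=\mathcal R^m(g)$ converges to an exact tuple $g'$, with

$$\operatorname{dist}(g^m,g')\le C\varepsilon\theta^m,\qquad \operatorname{dist}(g',\bar g)\le C\varepsilon .\tag{8}$$

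*The beginnings of the blocks.* Put $S_m=g^m_S$. By (3), $g^m_{\sigma(a)}S_m=S_mg^{m+1}_a$. Hence the line at the start of the block $\sigma^m(w)$ is $S_0\cdots S_{m-1}x_m$, where $x_0=x$ and

$$x_{m+1}=S_m^{-1}g^m_w\,x_m .$$

By (8), this map is within $C\varepsilon\theta^m$ of the exact action of $Q^N$. Induction gives $d(x_m,\xi'(y^*))\le C\varepsilon\theta^m$.

*Times inside a block.* A strict prefix of $\sigma^m(w)$ can be written as

$$\sigma^m(U^m)\,\sigma^{m-1}(U^{m-1})\cdots U^0 .$$

Here $U^ma_m$ is a prefix of $w$, each $U^ja_j$ with $j<m$ is a prefix of $\sigma(a_{j+1})$, and $a_0$ is the next move. The current line is $\zeta_0$, where

$$\zeta_m=g^m_{U^m}x_m,\qquad \zeta_j=g^j_{U^j}S_j\zeta_{j+1}.$$

Define $y^m=U^my^*$ and $y^j=U^jSy^{j+1}$. By Lemma 6, $y^j\in V_{a_j}$.

Let $\eta_j=d(\zeta_j,\xi'(y^j))$. Then $\eta_m\le C\varepsilon\theta^m$, and (7) and (8) give $\eta_j\le\Lambda\eta_{j+1}+C\varepsilon\theta^j$. Therefore

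$$\eta_0\le C\varepsilon\sum_{j=0}^m(\Lambda\theta)^j\le2C\varepsilon .$$

Finally, $\xi(y^0)\in Y_{a_0}$, and $\xi'\to\xi$ uniformly as $\varepsilon\to0$. So $\zeta_0\in\mathcal O_{a_0}$ for small $\varepsilon$. ∎

### E. Realization by a sampled-data loop

Let $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$ and $\Omega=\operatorname{diag}(J,2J,\dots,128J)$. Let $v$ be a unit vector that has a nonzero component in each of these 128 planes and is not a tensor product. For $\mu>0$, take

$$A=-I+\Omega,\qquad B=Av,\qquad K=\mu v^{\mathsf T}.\tag{9}$$

Then

$$G(\tau)=\exp(A\tau)(I+\mu vv^{\mathsf T})-\mu vv^{\mathsf T}.$$

For small $\mu$, the matrix $A+BK$ is Hurwitz and has no real eigenvalue, and $\|G(\tau)\|<1/2$ for all $\tau\ge1$.

Add to $\mathcal A$ one more index $*$, used only to enter the machine. Let $Y_*$ consist of the line through $v$. Let $\bar g_*$ be any matrix of positive determinant that maps this line to $\xi(y^*)$.

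**Lemma 9** *(Realization).* For a suitable small $\mu$, there are distinct times $\tau_{a,1},\dots,\tau_{a,N_a}>1$, for $a\in\mathcal A\cup\{*\}$, with the following properties.

(a) $G(\tau_{a,N_a})\cdots G(\tau_{a,1})$ is a nonzero multiple of $\bar g_a$.

(b) The sets $Y_{a,j}=G(\tau_{a,j})\cdots G(\tau_{a,1})Y_a$, for $0\le j<N_a$, are pairwise disjoint.

*Proof.* Each $\bar g_a$ has positive determinant. Indeed, the determinant of each tensor factor enters with the exponent 128, and a transposition of two factors has a $(-1)$-eigenspace of dimension 64. So all $\bar g_a$ lie in the identity component $\mathbb G$ of $PGL_n(\mathbb R)$.

*A limiting family.* For $t<0$, put $M(t)=\exp(\Omega t)-\exp(t)\,vv^{\mathsf T}$. Let $\mathcal S\subseteq\mathbb G$ be the closure of the semigroup generated by these matrices. Letting $m\to\infty$ in $M(t-2\pi m)$ shows that $\mathcal S$ contains every $\exp(\Omega t)$. Taking high powers of $\exp(-\Omega t)M(t-2\pi m)$ and conjugating shows that it contains

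$$\exp\big(-r\,(\exp(\Omega t)v)(\exp(\Omega t')v)^{\mathsf T}\big),\qquad r\ge0,\quad t,t'\in\mathbb R.$$

By the Lie product formula, the matrices $X$ with $\exp(rX)\in\mathcal S$ for all $r\ge0$ form a closed convex cone. The vectors $\exp(\Omega t)v$ span $\mathbb R^n$ and have mean zero, so they positively span it. The cone therefore contains all matrices, and $\mathcal S=\mathbb G$.

Call a product of matrices $M(t_j)$ *regular* if its dependence on the $t_j$ is a submersion into $\mathbb G$. Choose $t$ such that $M(t)^{-1}M'(t)$ is not scalar. Its conjugates span $\mathfrak g$ modulo scalars. By density, we can make $M(t)$ occur after partial products close to any prescribed matrices, so a regular product exists. Nearby products are regular and fill an open set. By density again, every element of $\mathbb G$ is a regular product. Write each $\bar g_a$ as a concatenation of three regular blocks.

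*Return to the plant.* Take $\mu=\exp(-2\pi m)$ and $\tau=2\pi m+t$. As $m\to\infty$, the matrix $\exp(\tau)G(\tau)$ tends to $M(t)$, together with its derivative in $t$. For large $m$, the implicit function theorem gives (a), with three regular blocks in each product.

*Disjointness.* Let $Y$ consist of all lines $\xi(y)$ and the line through $v$. It contains every $Y_a$ and every $\bar g_aY_a$. By Lemma 2(a), $Y\times Y$ has Hausdorff dimension less than one. Disjointness of compact sets is an open condition. It therefore suffices to separate one pair of sets by an arbitrarily small change that preserves (a).

The sets $Y_{a,0}$ are already disjoint, so let one set be $Y_{a,j}$ with $0<j<N_a$. Reserve a regular block of the $a$th product that has neither of the two sets at an interior position. Each set belonging to this product can be computed without the reserved block, either forward from $Y_a$ or backward from $\bar g_aY_a$.

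After cancelling common factors, some time $\tau$ outside the reserved block, in the $a$th product, occurs exactly once in the condition that the two sets meet. That condition reads

$$G(\tau)x\wedge x'=0,$$

where $x$ and $x'$ range over fixed invertible images of $Y$.

For fixed $x,x'$, the analytic function $\|G(\tau)x\wedge x'\|^2$ of $\tau$ is not identically zero. Otherwise, the value and derivative of $G$ at $0$ would make $x$ a real eigenvector of $A+BK$. Each of its zeros is thus a simple zero of some $\tau$-derivative. So the zero set lies in countably many smooth graphs $\tau=\varphi(x,x')$. The values of $\tau$ for which the sets meet therefore have Hausdorff dimension less than one.

Move $\tau$ slightly off this set and restore (a) using the reserved block. The same procedure makes all the times distinct. ∎

**Theorem 10** *(Robust non-existence of the average IET).* There are a single-input plant of order 256 and a gain, of the form (9), with the following property. For every $\eta>0$, there are a polyhedral region-based rule, a number $\delta>0$, and an open cone $\mathcal U$ covering a fraction at least $1-\eta$ of the unit sphere, such that for every $\delta$-perturbation:

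(a) the origin is globally exponentially stable;

(b) all trajectories starting in $\mathcal U$ have the same sequence of region indices, which does not depend on the perturbation;

(c) for every initial state in $\mathcal U$,

$$\liminf_{k\to\infty}\frac{t_k}{k}<\limsup_{k\to\infty}\frac{t_k}{k}.$$

In particular, the IETs of these trajectories are not eventually periodic.

*Proof.* *The rule.* The sets $Y_{a,j}$ of Lemma 9 are disjoint, compact and of measure zero. Choose disjoint polyhedral conic neighborhoods of them, symmetric about the origin, that together cover less than the fraction $\eta/2$ of the sphere. Assign the time $\tau_{a,j+1}$ to the neighborhood of $Y_{a,j}$. Assign a large time $\tau_\infty$ to the remaining region.

Choose an open cone $\mathcal U$ that covers a fraction at least $1-\eta$, and whose closure on the sphere lies in the interior of the remaining region and avoids $v^\perp$. As $\tau\to\infty$, we have $G(\tau)\to-\mu vv^{\mathsf T}$. So for large $\tau_\infty$, the first event maps $\mathcal U$ as close to the line through $v$ as we wish. The next $N_*$ events map it as close to $\xi(y^*)$ as we wish.

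For a perturbed system, let $g_a$ be the product of the perturbed matrices along the $a$th list of times. This tuple depends continuously on the plant, the gain and the times. By compactness, there are neighborhoods $\mathcal O_a$ of $Y_a$ such that, under every small perturbation, a state in $\mathcal O_a$ passes through the $N_a$ regions of that list. It is thus multiplied by $g_a$.

By Proposition 8 and induction, after the first $N_*+1$ events every trajectory from $\mathcal U$ executes (6). This proves (b). All the matrices $G(\tau_i)$ keep norms less than one, and the IETs are bounded above and away from zero. This proves (a).

*Averages over blocks.* Let $\mathcal M$ be the matrix that counts the moves in $\sigma(a)$ for ordinary $a$. By Proposition 7(c), its spectral radius is less than $\lambda$. Let $n_\nu$ be the vector that counts the ordinary moves in $\sigma(b_\nu)$. Then $\sigma^m(b_\nu)$ contains $\lambda^m$ copies of $b_\nu$ and none of $b_{3-\nu}$. Its vector of ordinary moves is

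$$\sum_{j=0}^{m-1}\lambda^j\mathcal M^{m-1-j}n_\nu=\lambda^m\big((\lambda I-\mathcal M)^{-1}n_\nu+o(1)\big).$$

So the average IET over this block tends to a limit $\bar\tau_\nu$. It is a convex combination of the times, with weights that do not depend on the perturbation.

The time $\tau_{b_1,1}$ has positive weight in $\bar\tau_1$ and zero weight in $\bar\tau_2$. After changing it slightly, if necessary, we have $\bar\tau_1\ne\bar\tau_2$. This inequality, as well as (a) and (b), holds for all $\delta$-perturbations of the resulting system when $\delta$ is small.

*Non-convergence.* Since $w$ contains $b_1$ and $b_2$, the block $\sigma^m(w)$ contains both $\sigma^m(b_1)$ and $\sigma^m(b_2)$. Suppose one of these runs from event $k$ to event $k'$. Then $k'-k\ge\lambda^m$ and $k'\le C\lambda^m$.

If $t_k/k$ had a limit $\bar\tau$, it would follow that

$$\frac{t_{k'}-t_k}{k'-k}=\bar\tau+\frac{o(k')}{k'-k}\longrightarrow\bar\tau .$$

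This would give $\bar\tau_1=\bar\tau=\bar\tau_2$, a contradiction. Hence (c) holds. ∎

**Remark 11** *(Meaning of robustness).* The perturbations in Theorem 10 are unknown, but those of the matrices and times are constant along a trajectory. The proof needs the same error to recur each time a move is used. The theorem says nothing about disturbances or timing jitter.

## IV. Examples

The system of Theorem 10 is far too large to simulate. Two small calculations illustrate its mechanisms.

*Example 1.* Let $X=\begin{bmatrix}0&1\\1&0\end{bmatrix}$ and $X'=\operatorname{diag}(1,-1)$. Consider the sequence

$$X,\ X',\ X,\ X',\ X',\ X,\ X',\ X .$$

Up to sign, each of the two matrices is applied exactly once after each of the partial products $I,X,X',XX'$. The sum of $\operatorname{Ad}$ over these four products vanishes on traceless matrices. By (2), errors of size $\varepsilon$ in $X$ and $X'$ leave the whole product scalar up to $O(\varepsilon^2)$.

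This is the Eulerian sequence of [15]. A region-based rule cannot repeat it, since it returns to the same state and then asks for a different matrix. The addresses in Lemma 6 and the set $Z$ in Lemma 2(c) remove this obstruction.

*Example 2.* Ignore the ordinary moves, so that $w=b_1b_2$ and $\sigma(b_\nu)=b_\nu^\lambda$. Suppose $b_\nu$ is a single event with IET $\nu$. At the end of each block of $b_2$, the running average is $3/2$. At the ends of the blocks of $b_1$, it tends to $(\lambda+2)/(\lambda+1)$. These values differ for every $\lambda>1$. If the two blocks grew at different rates, the faster would dominate and the average would exist. This is why Proposition 7(c) requires equal counts.

## V. Conclusion

We constructed an open set of exponentially stable region-based self-triggered systems of order 256 in which the average IET fails to exist for most initial directions. Any theorem asserting generic periodicity of IETs, or generic existence of their average, must therefore restrict the order, the plant or the triggering rule. The least order in which this behavior is robust remains open. So does the question of whether it occurs robustly for regions obtained from a relative threshold rule.
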